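# The price of an unknown drift in the normal variance-mean mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns minimax estimation of the mixing density of a normal variance-mean mixture over the Mellin smoothness classes of Belomestny and Panov. The error is measured uniformly on the half-line, with a weight near the origin. If the Mellin transform decays exponentially with rate $\alpha$ and the drift is known, the risk is polynomially small. We prove that if the drift is only known to lie in a compact interval of positive length, however short, the risk is of exact order $(\log\log n/\log n)^{1+2\alpha/\pi}$. For $\alpha<\pi/2$ we find the asymptotic constant. We also find the rate under polynomial decay, where it has an elbow. The classes impose no tail condition, and the lower bounds use mixing laws that move slowly to infinity with $n$.

## 1. Introduction and set-up

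A normal variance-mean mixture is the law $P_{\mu,g}$ of
$$X=\mu\xi+\sqrt\xi\,\eta ,$$
where $\mu\in\mathbb R$, $\eta$ is standard normal, and $\xi>0$ is independent of $\eta$ with law $G$ and density $g$. The best known examples are the generalized hyperbolic laws [2]. We wish to recover $g$ from independent copies $X_1,\dots,X_n$ of $X$.

Fix $0<\gamma_\circ<\gamma<\gamma^\circ<1$ and $\alpha,\beta,L>0$. With $\mathcal M[g](z)=\mathbb E\,\xi^{z-1}$, put
$$\|g\|_{\mathcal E}=\sup_{\gamma_\circ<\sigma<\gamma^\circ}\int_{\mathbb R} e^{\alpha|v|}\,|\mathcal M[g](\sigma+iv)|\,dv ,$$
and define $\|g\|_{\mathcal P}$ in the same way with $|v|^\beta$ in place of $e^{\alpha|v|}$. The classes $\mathcal E$ and $\mathcal P$ of [5] consist of the probability densities whose Mellin transform converges in this strip and whose respective norm is at most $L$. We always take the continuous version of $g$. For a compact interval $I$ of drifts and a class $\mathcal G$, the minimax risk is
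$$\mathcal R_n(\mathcal G,I)=\inf_{\widehat g}\ \sup_{\mu\in I,\ g\in\mathcal G}\ \sup_{x>0}\ \rho(x)\big(\mathbb E|\widehat g(x)-g(x)|^2\big)^{1/2},\qquad \rho(x)=x^\gamma\wedge1 .$$
The weight in [5] is $x^{\gamma_\circ}\wedge1$. Our lower bounds use only points $x\ge1$, so they hold for that weight too.

Most earlier work on this problem takes the drift as known. For $\mu=0$ and classes defined on one Mellin line, Belomestny and Schoenmakers [6] obtained the rates $n^{-\alpha/(\pi+2\alpha)}$ and $(\log n)^{-\beta}$, together with lower bounds, up to logarithmic factors. They also constructed an estimator that covers known $\mu\neq0$. Related results appear in [3, 4, 11]. Korsholm [8] studied likelihood inference for the finite-dimensional parameters at a fixed mixing law.

Belomestny and Panov [5] treated $\mu$ and $g$ jointly. They estimate $\mu$ at rate $n^{-1/2}$ and insert the result into a Mellin inversion formula. Their Corollary 4.2 states that the substitution costs only $O(n^{-1/2})$, with a constant that depends on $g$. This leaves open whether some procedure makes the unknown drift harmless uniformly over $\mathcal E$ and $\mathcal P$.

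Our main contribution is to compute what the unknown drift costs.

| Class | $\mu$ known | $\mu\in I$, with $I$ of positive length |
|---|---|---|
| $\mathcal E$ | $O(n^{-c})$ for some $c>0$ | $\asymp(\log\log n/\log n)^{1+2\alpha/\pi}$ |
| $\mathcal P$ | $\asymp(\log n)^{-\beta}$ | $\asymp(\log n)^{-\min\{\beta,\,(\beta+\gamma^\circ)/(\beta+1)\}}$ |

In particular, no estimator has a polynomial rate uniformly over $I\times\mathcal E$. For $\alpha<\pi/2$, the range in which gamma and generalized inverse Gaussian densities have finite norm, we also obtain the exact constant. The loss comes from densities located at a polylogarithmic distance from the origin, so it does not conflict with statements about a fixed pair $(\mu,g)$.

The closest results of this kind are due to Matias [9] and Butucea and Matias [7], who showed that an unknown noise level slows down additive deconvolution. In our model the scalar parameter is root-$n$ estimable at every point of the parameter space, and the mechanism is different. A first-passage coupling shows that observations of only one sign cannot determine the drift. The risk is then governed by the height of the tallest smooth density for which the other sign is never seen.

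Section 2 deals with $\mu$ and contains the coupling. Sections 3 and 4 treat $g$ with known and unknown $\mu$. Section 5 gives a simple example, and Section 6 contains the proofs. Throughout,
$$b=1-\gamma^\circ,\qquad p=2\alpha/\pi,\qquad M=\max_{\mu\in I}|\mu| .$$
The positive constants $c,C$ depend only on fixed parameters, never on $n$, $x$ or $g$. In upper bounds they are uniform in $\mu\in I$.

## 2. Estimation of $\mu$

The density of $X$ is $e^{\mu x}$ times an even function. We use the estimating equation that [5] derives from this fact, together with a statistic that measures its slope:
$$W_n(m)=\frac1n\sum_{j=1}^n e^{-mX_j}X_j(1-|X_j|)_+,\qquad D_n=\frac1n\sum_{j=1}^nX_j^2(1-|X_j|)_+ .$$
Let $\widehat\mu$ be the smallest minimiser of $|W_n|$ on $I$, and let $D=\mathbb ED_n$. Fix a tuning parameter $\delta\in(0,1/8]$.

**Proposition 2.1.** *For every $\mu\in I$ and every $g$, with probability at least $1-4e^{-cn^{2\delta}}$,*
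$$D_n\ge n^{4\delta-1}\ \Rightarrow\ |\widehat\mu-\mu|\le n^{-\delta},\qquad\qquad D_n<n^{4\delta-1}\ \Rightarrow\ D<2n^{4\delta-1}.$$
*For $n\ge n_0(\delta,M)$, the inequality $D<2n^{4\delta-1}$ implies*
$$\int_0^\infty se^{-Bs}g(s)\,ds\le e^{-N}\tag{1}$$
*with $B=M^2/2+\delta$ and $N=(1-5\delta)\log n$.*

The next result shows that when $G$ has very little mass near the origin, a change of drift can be absorbed into $G$. Let $0<\mu<\mu'$, $d=\mu'-\mu$ and $0<\lambda_0<\mu/\mu'$. Given $\xi=s$, let $\Lambda$ have the probability density
$$k(s,\lambda)=\frac{d\sqrt s}{\sqrt{2\pi}\,(1-\lambda)^{3/2}}\exp\Big\{-\frac{s(\mu-\mu'\lambda)^2}{2(1-\lambda)}\Big\},\qquad\lambda<1 .$$
Denote by $G'$ the law of $\Lambda\xi$ given $\Lambda>\lambda_0$, and by $g'$ its density. Set
$$\Phi(z)=\mathbb E[(\Lambda\xi)^z;\ \Lambda>\lambda_0]=\mathbb P(\Lambda>\lambda_0)\,\mathcal M[g'](z+1).$$

**Theorem 2.2.**

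*(i) The total variation distance satisfies*
$$\mathrm{TV}(P_{\mu,g},P_{\mu',g'})\le\mathbb P(\Lambda\le\lambda_0)\le\mathbb E\,e^{-(\mu-\mu'\lambda_0)^2\xi/2}.$$

*(ii) If $\xi\to\infty$ in probability along a sequence of mixing laws, then $\Lambda\to\mu/\mu'$ in probability.*

*(iii) Suppose that the density $F$ of $\log\xi$ is analytic and $O(e^{-2|t|})$ on the strip $|\Im t|\le\theta$, where $\theta<\pi/2$. Then for $|\Re z|\le1$,*
$$|\mathcal M[g](z+1)|\vee|\Phi(z)|\le\frac{e^{-\theta|\Im z|}}{\lambda_0\sqrt{\cos\theta}}\int_{\mathbb R}|F(t+i\theta)|\,e^{t\Re z}\,dt .$$

We combine this theorem with Le Cam's two-point inequality (see [12, Chapter 2]). For any $\mu,\mu'\in I$ and any $g,g'\in\mathcal G$,
$$\mathcal R_n(\mathcal G,I)\ge\tfrac12\big(1-n\,\mathrm{TV}(P_{\mu,g},P_{\mu',g'})\big)\sup_{x\ge1}|g(x)-g'(x)| .\tag{2}$$

## 3. Estimation of $G$ with known $\mu$

Let $\phi_n$ be the empirical characteristic function and let $\psi_m(u)=u^2/2-imu$. The Mellin estimator of [6], a variant of which is used in [5], is
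$$\widehat g_m(x)=\Re\,\frac1{2\pi}\int_{-V}^V\frac{x^{-z}}{\Gamma(1-z)}\int_0^U\phi_n(u)\,\psi_m(u)^{-z}\psi_m'(u)\,du\,dv,\qquad z=\gamma+iv .$$
We take $U=n^{b\delta/4}$ and $V=\frac18(\gamma-\gamma_\circ)\log U$. We need a bound that is uniform over the class and tolerates a small error in the drift. We make no attempt to optimise the polynomial exponent.

**Theorem 3.1.**

*(i) Let $\Delta_n=\sup\{x^\gamma|\widehat g_m(x)-g(x)|:\ x>0,\ m\in I,\ |m-\mu|\le n^{-\delta}\}$. For $\mu\in I$, the quantity $(\mathbb E\Delta_n^2)^{1/2}$ is at most $Cn^{-c}$ if $g\in\mathcal E$, and at most $C(\log n)^{-\beta}$ if $g\in\mathcal P$.*

*(ii) For every $\mu\in\mathbb R$, $\mathcal R_n(\mathcal P,\{\mu\})\asymp(\log n)^{-\beta}$.*

## 4. Estimation of $G$ with unknown $\mu$

Define
$$r_n=\Big(\frac{\log\log n}{\log n}\Big)^{1+p},\qquad A_p=\int_0^{\pi/2}\cos^p\vartheta\,d\vartheta,\qquad C_*=\frac{b^{1+p}(1+p)^{(1+3p)/2}}{8\pi\,p^{1+p/2}A_p}.$$

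**Theorem 4.1.** *Let $I$ be a compact interval of positive length.*

*(i) For every $\alpha>0$,*
$$0<\liminf_{n\to\infty}\frac{\mathcal R_n(\mathcal E,I)}{r_n}\le\limsup_{n\to\infty}\frac{\mathcal R_n(\mathcal E,I)}{r_n}\le M^2C_* .$$

*(ii) If $\alpha<\pi/2$, then $\mathcal R_n(\mathcal E,I)\sim M^2C_*\,r_n$.*

The constant depends neither on $L$ nor on the length of $I$. We do not know whether (ii) holds for $\alpha\ge\pi/2$.

**Theorem 4.2.** *If $I$ is a compact interval of positive length, then for every $\beta>0$,*
$$\mathcal R_n(\mathcal P,I)\asymp(\log n)^{-\min\{\beta,\ (\beta+\gamma^\circ)/(\beta+1)\}} .$$

Thus over $\mathcal P$ the known-drift rate survives exactly when $\beta\le\sqrt{\gamma^\circ}$. No finite smoothness brings the risk down to $1/\log n$.

The upper bounds are attained by
$$\widetilde g(x)=\begin{cases}\widehat g_{\widehat\mu}(x),&D_n\ge n^{4\delta-1},\\ a_n,&D_n<n^{4\delta-1},\end{cases}\tag{3}$$
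where $a_n$ is deterministic. For the constant in Theorem 4.1 one takes $a_n=M^2C_*r_n$ and lets $\delta\downarrow0$. The error in the second case of (3) is controlled by the following bound.

**Proposition 4.3.** *Fix $B>0$ and let $N\to\infty$. The following hold uniformly over densities satisfying (1).*

*(i) If $g\in\mathcal P$ or $g\in\mathcal E$, then $x^\gamma g(x)\le e^{-cN}$ for $x\le N/(4eB)$.*

*(ii) If $g\in\mathcal P$, then $\sup\rho g\le CN^{-(\beta+\gamma^\circ)/(\beta+1)}$.*

*(iii) If $g\in\mathcal E$, then $\sup\rho g\le(1+o(1))h_N$, where $h_N=4BC_*(\log N/N)^{1+p}$.*

**Corollary 4.4.** *With $a_n=0$, the estimator (3) does not use $\alpha$, $\beta$ or $L$. It attains the rates of Theorems 4.1 and 4.2, even with $\sup_x$ inside the expectation. Over $\mathcal E$ its risk is $O(n^{-c})$ if one restricts either to points $x\le c\log n$ or to pairs $(\mu,g)$ with $D\ge2n^{4\delta-1}$.*

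## 5. An example

The failure of polynomial rates can already be seen by rescaling the mixing law used in the simulations of [5]. Let $\xi_0$ have density proportional to $e^{-(s+1/s)/2}$, and let $\xi=T\xi_0$ with $T=C_1\log^2n$. Then $X$ has a hyperbolic law. Suppose that $\alpha<\pi/2$ and that $0<\mu<\mu'$ lie in $I$.

The density of $\log\xi_0$ is proportional to $e^{t-\cosh t}$. Theorem 2.2(iii) with $\alpha<\theta<\pi/2$ gives $\|g\|_{\mathcal E},\|g'\|_{\mathcal E}=O(T^{-b})$, so both densities eventually belong to $\mathcal E$. Moreover,
$$\mathbb Ee^{-c\xi}\le e^{-c\sqrt T}+\mathbb P(\xi_0\le T^{-1/2})=o(1/n)$$
if $C_1$ is large. Hence the sample cannot distinguish $(\mu,g)$ from $(\mu',g')$.

After rescaling by $T$, the laws $G$ and $G'$ converge to those of $\xi_0$ and $(\mu/\mu')\xi_0$. Therefore $\sup_{x\ge1}|g-g'|\ge c/T$, and (2) gives $\mathcal R_n(\mathcal E,I)\ge c(\log n)^{-2}$. The proof of Theorem 4.1 replaces this density by a narrower one that lies as close to the origin as the class permits.

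## 6. Proofs

### 6.1. Proof of Proposition 2.1

By the symmetry noted in Section 2, $\mathbb EW_n(\mu)=0$. The summands of $W_n(\mu)$ and $D_n$ are bounded and have variance at most $CD$. Put $D^*=D\vee n^{4\delta-1}$. Bernstein's inequality gives, with the stated probability,
$$|W_n(\mu)|+|D_n-D|\le\tfrac14e^{-M}n^{-\delta}D^* .$$
This proves the second implication. If $D_n\ge n^{4\delta-1}$, it also gives $D_n\ge D^*/2$. Since $W_n'\le-e^{-M}D_n$ on $I$, we then have $|\widehat\mu-\mu|\le2e^M|W_n(\mu)|/D_n\le n^{-\delta}$.

Finally,
$$\mathbb E[X^2(1-|X|)_+\mid\xi=s]\ge c\,(s\wedge s^{-1/2})\,e^{-M^2s/2}\ge c\,se^{-Bs},$$
which yields (1). ∎

### 6.2. Proof of Theorem 2.2

**1.** Let $Y$ be a Brownian motion with drift $\mu'$, independent of $\xi$. Then $X=Y_\xi-d\,\xi$ has law $P_{\mu,g}$. Let $R$ be the first time at which $Y$ reaches the level $d\,\xi$. By the inverse Gaussian first-passage formula, $\Lambda=1-R/\xi$ has conditional density $k(\xi,\cdot)$. Its conditional mean is $\mu/\mu'$ and its conditional variance is $d/(\mu'^3\xi)$. This proves (ii).

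**2.** On $\{\Lambda>\lambda_0\}$ we have $X=Y_{R+\Lambda\xi}-Y_R$. By the strong Markov property, the law of $X$ given this event is $P_{\mu',g'}$. This gives the first inequality in (i). If $\Lambda\le\lambda_0$, then $Y_{(1-\lambda_0)\xi}\le d\,\xi$. This is a deviation of at least $(\mu-\mu'\lambda_0)\xi$ below the conditional mean, so the Gaussian tail bound gives the second inequality.

**3.** We have
$$\Phi(z)=\int_{\mathbb R} F(t)e^{zt}\int_{\lambda_0}^1\lambda^zk(e^t,\lambda)\,d\lambda\,dt .$$
Note that $|k(se^{i\theta},\lambda)|=(\cos\theta)^{-1/2}k(s\cos\theta,\lambda)$. The inner integral is therefore analytic in $t$ and bounded by $\lambda_0^{-1}(\cos\theta)^{-1/2}$ on the strip. Move the line of integration to $\Im t=\theta\operatorname{sign}\Im z$. The same shift applies to $\mathcal M[g](z+1)=\int F(t)e^{zt}dt$. ∎

### 6.3. Two auxiliary lemmas

Since $\mathcal E$ is contained in a class $\mathcal P$ with $\beta=1$, the first lemma applies to both classes.

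**Lemma 6.1.** *Let $g\in\mathcal P$. For $\gamma_\circ<\sigma<\gamma^\circ$ we have $\mathbb E\xi^{\sigma-1}\le C_\sigma$ and $x^\sigma g(x)\le C_\sigma$. For $\gamma_\circ<\sigma\le\gamma^\circ$ and $0<h\le1$,*
$$x^\sigma g(x)\le C\big(h^\beta+h^{-1}x^{\sigma-1}G([x/e,ex])\big).\tag{4}$$

*Proof.* Let $q=1/(\beta+2)$. Apply the mean value inequality to the subharmonic function $|\mathcal M[g]|^q$ on a disc about $\sigma$ inside the strip, and then use Hölder's inequality:
$$|\mathcal M[g](\sigma)|^q\le C_\sigma\Big(\iint|v|^\beta|\mathcal M[g]|\Big)^q\Big(\iint|v|^{-\beta/(\beta+1)}\Big)^{1-q}\le C_\sigma .$$
It follows that $\int|\mathcal M[g](\sigma+iv)|\,dv\le2\,\mathbb E\xi^{\sigma-1}+L\le C_\sigma$, and Mellin inversion bounds $x^\sigma g(x)$.

For (4), take a bounded kernel on $[-1,1]$ with integral one and $\lceil\beta\rceil$ vanishing moments. Its Fourier transform differs from $1$ by at most $C|v|^\beta$. Smoothing $t\mapsto e^{\sigma t}g(e^t)$ with this kernel at bandwidth $h$ thus changes it by at most $CLh^\beta$. At $t=\log x$ the smoothed function is bounded by the second term of (4). The constant does not depend on $\sigma$, so we may let $\sigma\uparrow\gamma^\circ$. ∎

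**Lemma 6.2.** *Let $F$ be analytic and of at most exponential growth in $|\Im t|<\alpha$, with $F\ge0$ on $\mathbb R$. For $t\in\mathbb R$, $K,T>0$ and $0<\theta<\alpha$,*
$$\frac{2\pi}TF(t)\le\int F(t+y)e^{-Ky^2}dy+\frac{2e^{K\theta^2}}{e^{T\theta}-1}\int|F(t+y+i\theta)|\,e^{-Ky^2}dy .\tag{5}$$

*Proof.* For $f(y)=F(t+y)e^{-Ky^2}$, Poisson summation gives $\frac{2\pi}T\sum_jf(2\pi j/T)=\sum_j\widehat f(jT)$. Keep only $j=0$ on the left. On the right, bound the terms with $j\ne0$ by moving the line of integration to $\Im y=\pm\theta$. ∎

If $g\in\mathcal E$, Mellin inversion extends $F(t)=e^tg(e^t)$ analytically to $|\Im t|<\alpha$. Letting $\sigma\uparrow\gamma^\circ$ gives
$$|F(t)|\le Le^{b\Re t}.\tag{6}$$
Taking $\theta=\alpha/2$ and $T=C(K+t)$ in (5), we obtain for $t\ge0$ and $K\ge1$
$$F(t)\le C(K+t)\Big(\int F(t+y)e^{-Ky^2}dy+e^{-K}\Big),\quad\text{and in particular}\quad F(t)\le C(1+t).\tag{7}$$

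### 6.4. Proof of Theorem 3.1

**1.** Put $a_m(u)=\psi_m(u)^{-z}\psi_m'(u)=u^{-z}(u/2-im)^{-z}(u-im)$. For $m\in I$,
$$|a_m(u)|\le Ce^{2|v|}u^{-\gamma}(1+u)^{1-\gamma},\qquad|\partial_ma_m(u)|\le Ce^{2|v|}u^{-\gamma}|m|^{-\gamma}.$$
Integrating the second bound gives $|a_m-a_\mu|\le Ce^{2|v|}u^{-\gamma}|m-\mu|^{1-\gamma}$.

The characteristic function of $X$ is $\phi(u)=\mathbb Ee^{-\xi\psi_\mu(u)}$. By Lemma 6.1, $|\phi(u)|\le Cu^{2\sigma-2}$ with $\sigma=(\gamma_\circ+\gamma)/2$. Cauchy's theorem gives $\int_0^\infty e^{-s\psi_\mu}a_\mu\,du=\Gamma(1-z)s^{z-1}$. By Fubini's theorem, $\int_0^\infty\phi\,a_\mu\,du=\Gamma(1-z)\mathcal M[g](z)$. Since $|\Gamma(1-z)|^{-1}\le Ce^{2|v|}$,
$$\Delta_n\le\int_{|v|>V}|\mathcal M[g](z)|\,dv+Ce^{4V}\Big[U^{\gamma_\circ-\gamma}+Un^{-\delta(1-\gamma)}+U\int_0^U|\phi_n-\phi|\,u^{-\gamma}du\Big].$$
The last term in the bracket has $L^2$ norm at most $CU^2n^{-1/2}$. The whole bracket therefore has $L^2$ norm $O(U^{\gamma_\circ-\gamma})=O(e^{-8V})$. The first integral is at most $Le^{-\alpha V}$ on $\mathcal E$ and $LV^{-\beta}$ on $\mathcal P$. This proves (i). The same estimates show that always
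$$x^\gamma|\widehat g_m(x)|\le Ce^{4V}U^2\le Cn,\qquad m\in I.\tag{8}$$

**2.** For the lower bound in (ii) we use a perturbation that oscillates in $\log s$, as in [6]. Let $g_0(s)=\lambda e^{-\lambda s}$, with $\lambda$ so small that $\|g_0\|_{\mathcal P}\le L/4$. Put
$$g_1(s)=g_0(s)\big[1+\varepsilon T^{-\beta}(\cos(T\log s)-c_T)\big],\qquad c_T=\int g_0(s)\cos(T\log s)\,ds .$$
As $T\to\infty$ we have $c_T\to0$. Multiplication by $s^{\pm iT}$ translates the Mellin transform, so $\|g_1\|_{\mathcal P}\le L/2+C\varepsilon$. Thus $g_1\in\mathcal P$ for small $\varepsilon$ and large $T$, and $g_1(1)-g_0(1)\asymp T^{-\beta}$.

Let $\varphi_s$ be the $\mathcal N(\mu s,s)$ density, continued analytically to $\Re s>0$. For $s=re^{i\theta}$,
$$\int|\varphi_s(y)|\,dy=(\cos\theta)^{-1/2}\exp\{\mu^2r\sin^2\theta/(2\cos\theta)\}.$$
For a small fixed $\theta>0$ this is integrable in $r$ against $|g_0(re^{i\theta})|$. Rotating the contour in $\int\varphi_s(y)s^{iT}g_0(s)\,ds$ by $\theta$ gives $\mathrm{TV}(P_{\mu,g_0},P_{\mu,g_1})\le Ce^{-\theta T}$. Now take $T=2\theta^{-1}\log n$ in (2). ∎

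### 6.5. Proof of Proposition 4.3

**1.** For $e^{-N/4}\le x\le N/(4eB)$, condition (1) gives $x^{\gamma-1}G([x/e,ex])\le e^{1-N/4}$. Apply (4) with $\sigma=\gamma$ and $h=e^{-N/8}$. For $x<e^{-N/4}$, use $x^\gamma g(x)\le C_\sigma x^{\gamma-\sigma}$ with $\sigma<\gamma$. This proves (i). For $x>N/(4eB)$, apply (4) with $\sigma=\gamma^\circ$ and $h=x^{-b/(\beta+1)}$. This gives $g(x)\le Cx^{-(\beta+\gamma^\circ)/(\beta+1)}$, and (ii) follows.

**2.** Now let $g\in\mathcal E$. The argument follows the pattern of Christoffel function estimates in weighted potential theory [10], with $c_*$ playing the role of the Mhaskar–Rakhmanov–Saff number. Set
$$\begin{gathered}c_*=\Big(\frac{2A_p}\pi\Big)^{1/p}<1,\qquad\kappa=\frac{2pc_*}{\pi(1+p)},\qquad u_*=\sqrt{\frac p{1+p}},\\ S=\frac NB,\qquad\nu=\frac2\pi b(1+p)\log N,\qquad x_N=S\Big(\frac{\kappa N}\nu\Big)^p.\end{gathered}\tag{9}$$
The point $u_*$ maximises $u^p\sqrt{1-u^2}$ on $[0,1]$. Direct substitution gives
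$$h_N=\frac{\nu\,u_*^p\sqrt{1-u_*^2}}{2\pi p\,x_N},\qquad b\log x_N\sim\frac\pi2\nu .\tag{10}$$

Write $s=e^t=Sw^p$ and $H=L^{-1}e^{-bt}F(t)$. By (6), $H$ is an analytic function of $w$ in $\Re w>0$ with $|H|\le1$. For $1\le s\le S$, condition (1) gives $G([se^{-1/N},se^{1/N}])\le Ce^{Bs-N}$. Hence (7) with $K=N^3$ yields
$$\log|H|\le-N(1-w^p)+O(\log N),\qquad S^{-1/p}\le w\le1 .\tag{11}$$

The map $\zeta=\sqrt{w^2-c_*^2}$ sends the right half-plane slit along $(0,c_*]$ onto $\Re\zeta>0$. The Poisson inequality for bounded analytic functions and (11) give
$$\log|H|\le-\frac N\pi\int_{-c_*}^{c_*}\frac{\Re\zeta}{|\zeta-iy|^2}\,f_N(y)\,dy .$$
Here $0\le f_N\le1$ does not depend on $g$, and $f_N(y)\to1-(c_*^2-y^2)^{p/2}$ locally uniformly in $(-c_*,c_*)$. By Wallis's identity $(1+p)A_pA_{p+1}=\pi/2$,
$$\frac1\pi\int f_N\to\frac2\pi\big(c_*-c_*^{1+p}A_{p+1}\big)=\kappa .$$
As $|w|\to\infty$, the ratio of $\Re\zeta/|\zeta-iy|^2$ to $\Re(1/w)$ tends to $1$ uniformly in $y$ and $\arg w$. Indeed, $\zeta'(w)\to1$ and $\zeta$ is imaginary on the imaginary axis. Using (11) directly when $w\le c_*$, we conclude that
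$$\begin{aligned}\log|H|&\le-(\kappa-o(1))\,N\,\Re(1/w)&&\text{for }|w|\ge\sqrt N,\\ \log|H|&\le-c\sqrt N&&\text{for real }w\in[S^{-1/p},\sqrt N].\end{aligned}\tag{12}$$

**3.** Put $u=\kappa N/(\nu w)$, so that $s=x_Nu^{-p}$. By (12) there are positive $\epsilon_N\to0$ such that $H_1=He^{(1-\epsilon_N)\nu u}$ satisfies $|H_1|\le1$ on the half-disc $\Re u>0$, $|u|\le\kappa\sqrt N/\nu$. On $0<u\le1$, (7) and (10) give $\log|H_1|\le\nu(u-\pi/2+o(1))$.

On the right half-plane slit along $(0,1]$, consider the harmonic function
$$\Psi(u)=\Re\big[\arccos(1/u)-\sqrt{u^2-1}\,\big].$$
It equals $0$ on the slit and $\pi/2$ on the imaginary axis. The function $\Psi(u)+\Re u-\pi/2$ is bounded and tends to zero at infinity. The maximum principle in the slit half-disc gives $\log|H_1|\le\nu(\Psi+\Re u-\pi/2+o(1))$. By (10),
$$\log|F(t)|\le\nu\,(\Psi(u)+o(1))\qquad\text{locally uniformly in }\Re u>0 .\tag{13}$$
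The derivative of the bracket defining $\Psi$ with respect to $\log u$ is $-\sqrt{u^2-1}$. Hence $\Psi<0$ on $(1,\infty)$, and for $u>0$ and $|\vartheta|<\pi/2$,
$$\Psi(ue^{i\vartheta})\le\int_0^{|\vartheta|}|u^2e^{2ir}-1|^{1/2}dr .\tag{14}$$

**4.** By (i) only points $x\ge1$ matter. Take any sequence of densities satisfying (1) and of points $x=e^t=x_Nu^{-p}\ge1$. Passing to a subsequence, assume $u\to u_0\in[0,\infty]$.

If $u_0=0$, then $g(x)=o(h_N)$ by (7). The same conclusion follows from (13) if $1<u_0<\infty$, and from (12) if $u_0=\infty$.

Let $0<u_0\le1$, $\omega=\sqrt{1-u_0^2}/p$ and $\varepsilon>0$. Apply (5) with $K=\nu$ and $T=(\omega+2\varepsilon)\nu$. By (6), (13) and (14), there is $r\in(0,1)$ such that for every small fixed $\theta$,
$$\log|F(t+y+i\theta)|\le\begin{cases}\nu((\omega+\varepsilon)\theta+o(1)),&|y|\le r,\\ \nu(C\theta+o(1)),&r<|y|\le2,\\ 2\nu+|y|,&|y|>2.\end{cases}$$
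Choose $\theta<\min(\varepsilon,r^2/C)$. The last term of (5) is then at most $\exp\{\nu(\theta^2-\varepsilon\theta+o(1))\}$, which tends to zero. The first term is at most $1$. Since $\varepsilon$ is arbitrary,
$$g(x)=\frac{u^pF(t)}{x_N}\le\frac{\nu}{2\pi p\,x_N}\Big(u_0^p\sqrt{1-u_0^2}+o(1)\Big)\le(1+o(1))\,h_N .\qquad∎$$

### 6.6. Proof of the upper bounds and of Corollary 4.4

By (8) and Lemma 6.1, the exceptional event of Proposition 2.1 contributes less than any power of $1/n$ to the risk. Outside this event there are two cases.

If $D_n\ge n^{4\delta-1}$, then $\sup\rho|\widetilde g-g|\le\Delta_n$, and Theorem 3.1(i) applies. Otherwise $D<2n^{4\delta-1}$, so (1) holds and Proposition 4.3 applies. With $a_n=0$ this proves the upper bound in Theorem 4.2 and all the bounds in Corollary 4.4.

Now let $g\in\mathcal E$ and $a_n=M^2C_*r_n$. Since $g\ge0$, parts (i) and (iii) of Proposition 4.3 bound the weighted error in the second case by $\max\{a_n,(1+o(1))h_N-a_n\}$. Here
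$$h_N\sim2a_n\,(1+2\delta/M^2)(1-5\delta)^{-1-p}.$$
Letting $\delta\downarrow0$ gives the upper bound in Theorem 4.1. ∎

### 6.7. Proof of the lower bound in Theorem 4.1(i)

In the remaining proofs we may assume $M\in I$, replacing $X$ by $-X$ if necessary. Fix $0<\mu<\mu'=M$ in $I$ and $\lambda_0\in(0,\mu/\mu')$, and let $n$ be large. We write
$$\alpha_N=\alpha+(\log N)^{-2},\qquad p_N=2\alpha_N/\pi ,$$
and note that $N^{p_N-p}\to1$.

**1. The first density.** Let
$$N=\lceil C_1\log n\rceil,\quad q=\varepsilon\log N,\quad a=1/p_N,\quad S=2C_0^2a^2N,\quad x_0=S(3N/q)^{p_N}.$$
The constant $C_0\ge1$ is fixed in step 2. The constants $\varepsilon\le1$ and $C_1$ are chosen in step 4, and $c,C$ do not depend on them. With $\tau=t-\log x_0$, define
$$Q(\tau)=\Big(1+\frac qNe^{-a\tau}\Big)^{-N},\qquad F(t)=c_N\,\frac{\sin^2q\tau}{q\tau^2}\cdot e^{-q\tau^2}\,\frac{Q(\tau)}{Q(0)}\,e^{-\tau Q'(0)/Q(0)},$$
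where $c_N$ makes $F$ a probability density. Let $\log\xi$ have density $F$.

Since $\log Q$ is concave on $\mathbb R$, the factor after the dot is at most $1$ there. It tends to $1$ for $\tau=O(1/q)$, because $|(\log Q)''|\le a^2qe^{-a\tau}$. By dominated convergence, $c_N\to1/\pi$ and $q\log(\xi/x_0)$ converges in law to the density $\sin^2y/(\pi y^2)$.

We have $1/Q(0)\le e^q$ and $0\le Q'(0)/Q(0)\le aq$. For $0\le\vartheta\le1/a$ and $|\Im t|\le\alpha_N+\vartheta$ it follows that
$$|F(t)|\le e^{Cq-(\Re\tau)^2}|Q(\tau)|,\qquad|Q(\tau)|\le(\cos a\vartheta)^{-N}\le e^{Na^2\vartheta^2}.\tag{15}$$
If $\Re t\le\log S$, then $|qe^{-a\tau}/N|\ge3$, so
$$|Q(\tau)|\le2^{-N}.\tag{16}$$
In particular $\mathbb P(\xi\le S)\le e^{-cN}$. Theorem 2.2(i) then gives
$$\mathrm{TV}(P_{\mu,g},P_{\mu',g'})\le\mathbb P(\Lambda\le\lambda_0)\le e^{-cN}.$$

Let $|\Re z|\le1$, $v=\Im z$ and $\theta_0=\alpha\wedge1$. A contour shift using (15), and Theorem 2.2(iii), give respectively
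$$|\mathcal M[g](z+1)|\le e^{Cq}x_0^{\Re z}e^{-\alpha_N|v|},\qquad|\Phi(z)|\le N^Ce^{-\theta_0|v|}.\tag{17}$$

**2. The coupled density.** Theorem 2.2(iii) is limited to $\theta<\pi/2$. We show that for every $\alpha$ there is $\delta_N=e^{-cN}$ such that
$$|\Phi(z)|\le e^{Cq}x_0^{\Re z}e^{-\alpha_N|v|}+\delta_N,\qquad|\Re z|\le1 .\tag{18}$$
For $|v|\ge2aN$ this follows from (17). By conjugation it suffices to treat $0\le v\le2aN$.

Substitute $\omega=(\mu-\mu'\lambda)/\sqrt{1-\lambda}$, which has a strictly negative derivative on $\lambda<1$. With $\varphi$ the standard normal density,
$$k(s,\lambda)\,|d\lambda|=J(\omega)\sqrt s\,\varphi(\omega\sqrt s)\,d\omega,\qquad J=\frac{2d}{d+\mu'(1-\lambda)}\le2 .$$
The functions $J$ and $h=\log\lambda$ are analytic in $\omega$ on a disc $|\omega|\le\omega_0$. On this disc $|\Im h(\omega)|\le C_0|\Im\omega|$ for some $C_0\ge1$. Decrease $\omega_0$ so that $C_0\omega_0\le2$ and $\lambda>\lambda_0$ on $[-\omega_0,\omega_0]$.

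Put $\zeta=\omega\sqrt s$. Discarding the events $\xi<S$ and $|\zeta|>\omega_0\sqrt S$ changes $\Phi(z)$ by at most $e^{-cN}$, by (15), (16) and the Gaussian tail bound. What remains is
$$\int_{|\zeta|\le\omega_0\sqrt S}\varphi(\zeta)\int_{\log S}^\infty F(t)\,J(\zeta e^{-t/2})\,e^{z(t+h(\zeta e^{-t/2}))}\,dt\,d\zeta .$$

Let $\vartheta=v/(2a^2N)\le1/a$. Replace the inner path by the vertical segment from $\log S$ to $\log S+i(\alpha_N+\vartheta)$, followed by a horizontal ray. On the segment $|\Im h|\le C_0\omega_0\Im t/2\le\Im t$, so $\Im(t+h)\ge0$. By (16) the segment contributes at most $N^C2^{-N}$.

On the ray $|\Im h|\le C_0|\zeta|/\sqrt S$. By (15), its contribution after integration in $\zeta$ is at most
$$e^{Cq}x_0^{\Re z}\exp\Big\{Na^2\vartheta^2-(\alpha_N+\vartheta)v+\frac{C_0^2v^2}{2S}\Big\}=e^{Cq}x_0^{\Re z}e^{-\alpha_Nv}.$$
This proves (18).

**3. Removing the remainder.** Fix an integer $l>\alpha$ and let $\chi(z)=(1+\delta_N^{1/(2l)}\cos z)^{-l}$. For $|\Re z|\le1$ we have $\Re\cos z\ge e^{|v|}/4$ and $|\cos z|\le e^{|v|}$. Hence $\chi$ is analytic there, and
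$$|\chi|\le\min\{1,\ 4^l\delta_N^{-1/2}e^{-l|v|}\},\qquad|1-\chi|\le l\min\{1,\ \delta_N^{1/(2l)}e^{|v|}\}.$$

Let $F_1$ and $F_2$ be the inverse transforms of $\Phi$ and $\chi\Phi$, so that $\Phi(z)=\int F_1(t)e^{zt}dt$. Both are real, and $F_1\ge0$ is the sub-probability density of $\log(\Lambda\xi)$ on $\{\Lambda>\lambda_0\}$. Inverting along $\Re z=\pm1$ and using (17), we get $|F_1(t)-F_2(t)|\le e^{-c'N-|t|}$ for some $c'>0$. Therefore
$$F_3(t)=F_2(t)+e^{-c'N}(\cosh(t/l))^{-l}$$
satisfies $F_3\ge F_1$ and $\int(F_3-F_1)\le Ce^{-c'N}$.

Let $g''$ be the mixing density whose logarithm has density $F_3/\int F_3$. Then $\int|g''-g'|\le Ce^{-c'N}$. By a contour shift, the transform of $(\cosh(t/l))^{-l}$ is $O(e^{-l|v|})$ uniformly for $\gamma_\circ-1\le\Re z\le0$. With (17) and (18) this gives
$$\|g\|_{\mathcal E}+\|g''\|_{\mathcal E}\le Ce^{Cq}x_0^{-b}(\log N)^2+C\delta_N^{1/2}+Ce^{-c'N}.$$

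**4. Conclusion.** Since $x_0\ge N$, the last bound tends to zero when $\varepsilon$ is small. Thus $g,g''\in\mathcal E$. For large $C_1$ we have $n\,\mathrm{TV}(P_{\mu,g},P_{\mu',g''})\to0$.

The mass of $[x_0e^{-1/q},x_0e^{1/q}]$ has a positive limit under $g$. Under $g''$ it tends to zero, by Theorem 2.2(ii). So $g-g''\ge cq/x_0\asymp r_n$ somewhere on this interval, and (2) completes the proof. ∎

### 6.8. Proof of Theorem 4.1(ii)

We construct a density that nearly attains the bound of Proposition 4.3(iii). Fix a small $\varepsilon>0$ and a large integer $l$. Put $N=(1+\varepsilon)\log n$ and $B=(\mu-\mu'\lambda_0)^2/2$, and use the notation (9).

**1. A factor that is small near the origin.** Let $c_j=c_*(j/l)^{1/p}$ and
$$Q(w)=4^le^{-N}\prod_{j=1}^l\cosh^2\Big(\frac N{\pi l}\arccos\frac{c_j}w\Big).$$
Since $\cosh$ is even, $Q$ is analytic in $\Re w>0$ and nonnegative on $(0,\infty)$. In this half-plane $|\Re\arccos(c_j/w)|\le\pi/2$, so $|Q|\le4^l$.

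The function $\arccos(\cdot\wedge1)$ is nonincreasing. Hence for $w>0$,
$$\frac2{\pi l}\sum_{j=1}^l\arccos\Big(\frac{c_j}w\wedge1\Big)\le\frac2\pi\int_0^\infty\arccos\Big(\frac{c_*r^{1/p}}w\wedge1\Big)dr=\frac{2A_p}\pi\Big(\frac w{c_*}\Big)^p=w^p .$$
For $w\le1$ the left side is also bounded away from $1$. Thus
$$Q(w)\le4^l\min\{e^{-N(1-w^p)},\ e^{-cN}\},\qquad0<w\le1 .\tag{19}$$

Uniformly in $w\ge1$,
$$Q(w)=(1+o(1))\exp\Big\{-\frac{2N}{\pi l}\sum_j\arcsin\frac{c_j}w\Big\}.$$
Put $\kappa_l=\frac2{\pi l}\sum_jc_j$, which tends to $\kappa$ as $l\to\infty$, and let $y=\kappa_lN/(2w)$. Then
$$Q(w)e^{2y}\le1+o(1)\ \text{ for }w\ge1,\qquad Q(w)e^{2y}\to1\ \text{ if }y=O(\log N).\tag{20}$$

**2. A peak.** Let $e_r(y)=\pi^{-1}\sqrt{2r\sinh\pi r}\,K_{ir}(y)$, where $K_{ir}(y)=\int_0^\infty e^{-y\cosh t}\cos(rt)\,dt$. We use two classical facts.

- The Kontorovich–Lebedev map $f\mapsto\int_0^\infty f(r)e_r(\cdot)\,dr$ is an isometry from $L^2(dr)$ to $L^2(dy/y)$; see [13].
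- As $y\to\infty$, uniformly for $r/y$ in compact subsets of $(1,\infty)$ (see [1]),
$$K_{ir}(y)=\frac{\sqrt{2\pi}\,e^{-\pi r/2}}{(r^2-y^2)^{1/4}}\Big[\sin\Big(r\operatorname{arcosh}\frac ry-\sqrt{r^2-y^2}+\frac\pi4\Big)+o(1)\Big].$$

Let $R=(1-\varepsilon)\nu/2$ and $y_0=u_*R$, with $\varepsilon$ so small that $(1+\varepsilon)u_*<1$. Define
$$\mathcal K(y)=\int_{(1+\varepsilon)y_0}^Re_r(y_0)\,e_r(y)\,dr,\qquad Z=\mathcal K(y_0)=\int_0^\infty\mathcal K(y)^2\,\frac{dy}y .$$
The $r$-derivative of the phase is $\operatorname{arcosh}(r/y_0)$, which is monotone and bounded away from zero on this range. The squared sine therefore averages to $1/2$, and
$$Z\sim\frac1\pi\int_{(1+\varepsilon)y_0}^R\frac{r\,dr}{\sqrt{r^2-y_0^2}}=\frac R\pi\Big(\sqrt{1-u_*^2}-u_*\sqrt{2\varepsilon+\varepsilon^2}\Big).\tag{21}$$
For $\Re y>0$ we have $|K_{ir}(y)|\le e^{-\Re y}\sqrt{\pi/(2\Re y)}$. By the Cauchy–Schwarz inequality,
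$$|\mathcal K(y)e^y|^2\le ZRe^{\pi R}/\Re y,\qquad\text{where }e^{\pi R}=N^{(1-\varepsilon)b(1+p)}.\tag{22}$$

**3. The density.** Link the variables by $s=e^t=Sw^{p_N}$ and $y=\kappa_lN/(2w)$. Let $x_0=e^{t_0}$ be the value of $s$ at $y=y_0$, and put $\tau=t-t_0$. Then
$$x_0\sim x_N\Big(\frac{\kappa_l}{(1-\varepsilon)\kappa u_*}\Big)^p=N^{1+p+o(1)}.\tag{23}$$
Define
$$f(t)=\frac{\mathcal K(y)^2e^{2y}\,Q(w)\,e^{-\sqrt\nu\,\tau^2}}{p_NZ}.$$
Let $\theta=(\alpha+\alpha_N)/2$. On the strip $|\Im t|\le\theta$ we have $\Re y\ge c(\log N)^{-2}y_0e^{-\Re\tau/p_N}$. So (22) gives
$$|f(t)|\le N^{(1-\varepsilon)b(1+p)+o(1)}\,e^{-(\Re\tau)^2}\,|Q(w)|.\tag{24}$$

By (19) and (24), the region $w\le1$ contributes at most $e^{-cN}$ to $\int f$. On $w\ge1$ we use (20) and $|dt|=p_N|dy|/y$. This gives
$$\int f\le1+o(1),\qquad\int_{|\tau|>r}f\to0\ \text{ for every }r>0,\qquad f(t_0)\sim Z/p .$$
Apply (5) to $f$ at $t_0$, with $K=1$, height $\alpha/2$ and $T=C\nu$ for a large $C$. Since $Z\asymp\nu$, it gives $\int f\ge c$.

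Let $\log\xi$ have density $f/\int f$. Then $\xi/x_0\to1$ in probability, and
$$g(x_0)\ge(1-o(1))\,Z/(px_0).$$

**4. Conclusion.** On $(0,1]$ we have $w^p\le w^{p_N}+o(1)=Bs/N+o(1)$. Hence (19) and (24) yield $\mathbb Ee^{-B\xi}\le e^{-N+o(N)}=o(1/n)$. By Theorem 2.2(i), $n\,\mathrm{TV}(P_{\mu,g},P_{\mu',g'})\to0$.

Because $\alpha<\pi/2$, Theorem 2.2(iii) applies with the present $\theta$. By (23) and (24),
$$\|g\|_{\mathcal E}+\|g'\|_{\mathcal E}\le\frac C{\theta-\alpha}\,N^{(1-\varepsilon)b(1+p)+o(1)}\,x_0^{-b}\to0 .$$
Thus $g,g'\in\mathcal E$.

Under $G'$, the logarithm of the mixing variable minus $t_0$ converges in probability to $\log(\mu/\mu')\ne0$. Applying (7) to $g'$ with $K=\nu$ gives $x_0g'(x_0)=o(\nu)$. By (2),
$$\mathcal R_n(\mathcal E,I)\ge(1-o(1))\,\frac Z{2px_0}.$$
By (10), (21) and (23), the limit of $Z/(px_0h_N)$ tends to $1$ as $\varepsilon\to0$ and $l\to\infty$. Therefore $\liminf\mathcal R_n(\mathcal E,I)/r_n\ge2BC_*$. Finally let $\lambda_0\downarrow0$ and $\mu\uparrow M$, so that $2B\to M^2$. ∎

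### 6.9. Proof of the lower bound in Theorem 4.2

The bound $c(\log n)^{-\beta}$ follows from Theorem 3.1(ii). For the other bound, let $Y$ have density proportional to $e^{-\cosh y}$, and set
$$\xi=Te^{hY},\qquad T=C_1\log n,\qquad h=C_1T^{-b/(\beta+1)}.$$
The tails of $Y$ are doubly exponential. Hence, for large $C_1$,
$$\mathbb Ee^{-c\xi}\le e^{-cT/2}+\mathbb P(hY\le-\log2)=o(1/n).$$
By Theorem 2.2(i), $n\,\mathrm{TV}(P_{\mu,g},P_{\mu',g'})\to0$.

Since $|e^{-\cosh(y+i)}|=e^{-\cos1\cdot\cosh y}$, Theorem 2.2(iii) with $\theta=h$ gives
$$\|g\|_{\mathcal P}+\|g'\|_{\mathcal P}\le CT^{-b}\int|v|^\beta e^{-h|v|}dv\le C\,C_1^{-\beta-1},$$
with $C$ independent of $C_1$. For large $C_1$ both densities therefore lie in $\mathcal P$.

The interval $[Te^{-h},Te^h]$ has fixed positive mass under $G$. Its mass under $G'$ tends to zero by Theorem 2.2(ii). Somewhere on this interval,
$$g-g'\ge\frac c{Th}\asymp(\log n)^{-(\beta+\gamma^\circ)/(\beta+1)},$$
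and (2) finishes the proof. ∎
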